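# ADRC as an Anti-Windup PID: The Exact Observer Bandwidth That Excludes Oscillation in Damped Second-Order Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an ideal actuator, active disturbance rejection control (ADRC) based on a reduced-order extended state observer (ESO) is a PID controller. With a limited actuator it is a PID controller with back-calculation anti-windup, whose anti-windup gain is the ESO bandwidth $\omega_o$. We determine how large this bandwidth must be for scalar plants $\ddot x=f(x,\dot x,u)$ with measured state, $f_x\le L$, $f_{\dot x}\le0$ and $f_u\ge1$, under constant plus integrable disturbances. Every bounded solution approaches the set of equilibria, for every strictly damped plant and every monotone actuator of slope at most one, if and only if $k_{ad}\omega_o^2\ge L(\omega_o+k_{ad})$. Here $k_{ad}$ is the velocity gain of the ADRC. Below this threshold, an ordinary saturation produces a periodic solution for some plant. At or above it, regulation is global, even without damping, provided the linear range of the actuator contains, with a margin, all inputs that hold the plant at rest. Under the same proviso, saturation does not shrink the PID gain region: a suitable anti-windup gain gives global regulation if and only if the Routh–Hurwitz inequality of the unsaturated loop holds.

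## 1 Introduction

The ability of proportional-integral-derivative (PID) control to regulate nonlinear uncertain systems is now well understood when the actuator is ideal. Explicit gain regions for second-order plants were obtained in [1, 2]. Recently, Zhao, Zhu and Guo [3] found the exact region for scalar nonaffine plants with one-sided derivative bounds: it is the Routh–Hurwitz region of one linear plant. Exact regions for multivariable classes are given in [3, 4].

Active disturbance rejection control (ADRC) [5, 6] estimates the total disturbance with an extended state observer (ESO) and cancels it. Zhong, Huang and Guo [7] showed that ADRC with a reduced-order ESO is a PID controller, and deduced a sufficient lower bound on the ESO bandwidth. Related equivalences appear in [8, 9]. Together, [3] and [7] settle the choice of bandwidth for ideal actuators. In particular, once the feedback gains are large enough, every positive bandwidth works.

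These results do not cover saturation, where the two controllers differ. A saturated PID controller cannot globally stabilize even the double integrator, whatever its gains [10, 11]. ADRC is observed to avoid windup when the ESO receives the applied input [12], in line with the observer interpretation of anti-windup [13, 14]. Global guarantees for nonlinear mechanical systems are available for model-based compensators [15] and modified PID laws [16], under sufficient conditions. For the standard back-calculation scheme, the usual advice is a rule of thumb [17]. We know of no necessary and sufficient condition for this scheme, or for saturated ADRC, on a class of nonlinear uncertain plants.

In this paper we add the anti-windup gain to the parameter formula of [7] and prove such conditions. The plants are scalar and of second order, with nonnegative damping and anti-stiffness at most $L$.

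1. We find the exact bandwidth that excludes bounded oscillations for all strictly damped plants and all monotone actuators of slope at most one. It exceeds $\sqrt L$ for every choice of feedback gains.
2. The same bandwidth suffices for global regulation whenever the actuator can hold the plant at every position, inside its linear range and with a margin.
3. For those plants, PID with a suitable back-calculation gain retains the entire gain region of the ideal actuator.

The proof in [3] adds a quadratic energy to a storage function of two variables, obtained from a Hamilton–Jacobi equation. It requires the acceleration to depend strictly on the integrator state, which fails in saturation. We share with [3] the idea of projecting onto a plane and using monotonicity in the velocity. Our argument then splits the projected trajectory into simple loops and applies one energy balance to counterclockwise loops and another to clockwise loops. The link between counterclockwise loops and dissipation is familiar [18]. Necessity is proved by a perturbation argument of Pontryagin–Melnikov type [19].

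Section 2 describes the problem, Section 3 states the results, Section 4 gives examples, and Section 5 concludes. All proofs are in Appendix A.

## 2 Problem Description

Consider the system

$$\dot x_1=x_2,\qquad \dot x_2=f(x_1,x_2,u)+w(t),\qquad u=\sigma(u_c),\tag{1}$$

where $u_c$ is the command and $u$ is the applied input. The signals $x_1,x_2,u$ are available to the controller. For a given $L>0$, the unknown function $f$ belongs to

$$\mathcal F_L=\{f\in C^1(\mathbb R^3):\ f_{x_1}\le L,\ \ f_{x_2}\le0,\ \ f_u\ge1\}.$$

Any known positive lower bound on $f_u$ can be scaled to one. We call $f$ *strictly damped* if $f_{x_2}<0$ everywhere, however small this damping is.

The actuator belongs to the class $\Sigma$ of nondecreasing functions with Lipschitz constant at most one. This class contains the identity, dead zones, and the ordinary saturation $\operatorname{sat}_M(s)=\max\{-M,\min\{s,M\}\}$.

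The setpoint is a constant $y^*$, approached through a reference $r\in C^3$. We assume that $r-y^*,\dot r,\ddot r,\dddot r$ and the continuous disturbance $w$ are absolutely integrable on $[0,\infty)$. A constant disturbance is part of $f$. The reference filter of [7], driven by a constant, is admissible. The closed loop is *unforced* if $r\equiv y^*$ and $w\equiv0$.

Put $e=x_1-r$. The ADRC of [7], with the applied input in the ESO, is

$$\begin{aligned}&\dot\xi=-\omega_o\xi-\omega_o^2x_2-\omega_ou,\qquad \hat f=\xi+\omega_ox_2,\\&u_c=-k_{ap}e-k_{ad}\dot e-\hat f+\ddot r,\end{aligned}\tag{2}$$

where $k_{ap},k_{ad},\omega_o>0$. The PID controller with back-calculation is

$$u_c=-k_pe-k_d\dot e-I+\ddot r,\qquad \dot I=k_ie+k_t(u_c-u),\tag{3}$$

where $k_p,k_i,k_d,k_t>0$. The plain PID controller corresponds to $k_t=0$.

In (2), set $I=\hat f-\omega_o\dot e-\omega_ok_{ad}e$. Since $\dot{\hat f}=\omega_o(\dot x_2-u-\hat f)$, we get $\dot I=\omega_ok_{ap}e+\omega_o(u_c-u)$. Hence (2) is exactly (3) with

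$$k_p=k_{ap}+\omega_ok_{ad},\qquad k_d=k_{ad}+\omega_o,\qquad k_i=\omega_ok_{ap},\qquad k_t=\omega_o.\tag{4}$$

The first three relations are those of [7]. The fourth has no effect when $\sigma$ is the identity.

A weak actuator may be unable to reach the setpoint, or to keep an unstable plant bounded. Even then, one can ask that the controller create no sustained oscillation.

**Definition 1.** A controller is *oscillation-free* if, for every strictly damped $f\in\mathcal F_L$, every $\sigma\in\Sigma$ and all admissible $y^*,r,w$, every solution that is bounded on $[0,\infty)$ approaches the set of equilibria of the unforced closed loop.

To obtain regulation we need a sufficiently strong actuator. Let $u_0(x_1)$ be the *holding input*, that is, the unique solution of $f(x_1,0,u_0)=0$.

**Assumption 1.** There is $\delta>0$ such that $\sigma(s)=s$ whenever $|s-u_0(x_1)|<\delta$ for some $x_1\in\mathbb R$.

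For $\sigma=\operatorname{sat}_M$ this says $\sup|u_0|<M$. No controller can regulate the plant to every setpoint unless $\sup|u_0|\le M$, so only the margin is an extra requirement.

We say that *global regulation* holds if, for all admissible $y^*,r,w$ and all initial states of plant and controller, the solution is bounded on $[0,\infty)$ and $(x_1,x_2,u_c)\to(y^*,0,u_0(y^*))$.

## 3 Main Results

### 3.1 The exact lower bound to the ESO bandwidth

Define

$$\omega_o^\sharp=\frac{L+\sqrt{L^2+4Lk_{ad}^2}}{2k_{ad}},\tag{5}$$

the positive root of $k_{ad}\omega^2=L(\omega+k_{ad})$.

**Theorem 1 (Exact bandwidth).** *The ADRC (2) is oscillation-free if and only if $\omega_o\ge\omega_o^\sharp$. If $\omega_o<\omega_o^\sharp$, there are strictly damped plants in $\mathcal F_L$ for which the unforced closed loop with $y^*=0$ has a nonconstant periodic solution, in each of the following situations.*

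*(1) The actuator is $\operatorname{sat}_M$ for some $M>0$, and $f(0,0,0)=0$. If $k_{ad}^2\le4k_{ap}$, one can take $f=h(x_1)-cx_2+u$ with $|h'|\le L$ and $c>0$ arbitrarily small.*

*(2) The actuator is a saturation with a dead zone. The setpoint is globally asymptotically stable for the plant with $u=0$, and the closed loop has no other equilibrium.*

The proof of Theorem 1 is given in Appendix A.

Part (1) shows that, for the usual critically damped tuning [6], the threshold is already exact for affine plants of the kind studied in [7]. Part (2) shows that the failure below the threshold is not caused by additional equilibria.

**Remark 1.** The threshold does not depend on $k_{ap}$, and

$$\sqrt L<\omega_o^\sharp<\sqrt L+L/k_{ad}.$$

Thus the ESO need not be of high gain, but it must be faster than $\sqrt L$, the largest divergence rate at an equilibrium of the plant. With an ideal actuator, [3] and (4) give instead

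$$k_{ad}\omega_o^2+(k_{ad}^2-L)\omega_o+k_{ad}(k_{ap}-L)>0.\tag{6}$$

This holds for every $\omega_o>0$ when $k_{ap}>L$ and $k_{ad}^2\ge L$.

**Theorem 2 (Global regulation).** *If $\omega_o\ge\omega_o^\sharp$, the ADRC (2) achieves global regulation for every $f\in\mathcal F_L$ and $\sigma\in\Sigma$ that satisfy Assumption 1.*

The proof of Theorem 2 is given in Appendix A.

No strict damping is needed here, and the tuning does not depend on the saturation level. The double integrator $f=u$ satisfies Assumption 1 for every $\operatorname{sat}_M$. With a plain PID controller it becomes a triple integrator under saturated linear feedback, which is never globally asymptotically stable [10, 11]. So ADRC and plain PID, although identical in the linear range, have different global capabilities.

**Remark 2.** The sign condition on the damping cannot be relaxed in Theorem 1. For any $L_2>0$, the plant $f=-x_1+L_2x_2-x_2^3+u$ has $f_{x_2}\le L_2$ and an attracting hyperbolic limit cycle. A trapping annulus around this cycle survives all sufficiently small inputs, whatever the controller.

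### 3.2 A tuning rule for PID with anti-windup

The preceding theorems follow from results in which $k_t$ is a free parameter. The relevant inequality is

$$k_p\min\{k_d,k_t\}\ge k_i+k_dL.\tag{7}$$

Let $Q(s)=k_ds^2-k_ps+k_i$.

**Theorem 3 (Absence of oscillation).**

*(1) If (7) holds, the controller (3) is oscillation-free.*

*(2) Suppose that $k_t^2\ge L$ or $Q(k_t)>0$. If (7) fails, then for some strictly damped $f\in\mathcal F_L$ and some ordinary saturation the unforced closed loop has a nonconstant periodic solution.*

**Theorem 4 (Gain region under saturation).**

*(1) Suppose that*

$$k_d(k_p-L)>k_i,\qquad k_t\ge\frac{k_i+k_dL}{k_p}.\tag{8}$$

*Then the controller (3) achieves global regulation for every $f\in\mathcal F_L$ and $\sigma\in\Sigma$ that satisfy Assumption 1.*

*(2) If $k_d(k_p-L)\le k_i$, then for every $M>0$ and every $k_t\ge0$, global regulation fails for some $f\in\mathcal F_L$ that satisfies Assumption 1 with $\sigma=\operatorname{sat}_M$.*

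The proofs of Theorems 3 and 4 are given in Appendix A.

The first inequality in (8) is the Routh–Hurwitz condition for the plant $f=Lx_1+u$ with an ideal actuator. Whenever it holds, the choice $k_t=k_d$ satisfies the second. Thus saturation removes no gains from the admissible region.

In terms of $T_i=k_p/k_i$, $T_d=k_d/k_p$ and $T_t=1/k_t$, the second inequality reads

$$\frac1{T_t}\ge\frac1{T_i}+LT_d.$$

This is the customary requirement $T_t<T_i$ [17], with a correction for the instability of the plant.

**Remark 3.** If $\sigma$ is the identity, Assumption 1 always holds. A plant with $f_{x_2}\le L_2$, where $L_2\ge0$, can then be replaced by $f(x_1,x_2,u-L_2x_2)\in\mathcal F_L$ with derivative gain $k_d-L_2$. For constant references, Theorem 4 therefore contains the global convergence result of [3, Theorem 2.3].

**Remark 4.** Two questions are not settled here. First, we do not claim that (7) is necessary when $k_t<\sqrt L$ and $Q(k_t)\le0$. This case never occurs for ADRC. Second, the periodic solutions in Theorem 1 use actuators that violate Assumption 1. We therefore do not claim that the bounds on $\omega_o$ in Theorem 2 and on $k_t$ in Theorem 4 are the smallest possible under that assumption.

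## 4 Examples

**A torque-limited pendulum.** Let $f=2\sin x_1-cx_2+u$ with unknown $c\ge0$, and let $\sigma=\operatorname{sat}_M$. Take $L=2$ and $k_{ap}=k_{ad}=4$. Then $\omega_o^\sharp=(1+\sqrt{33})/4\approx1.69$. For every $\omega_o\ge\omega_o^\sharp$, regulation is global if $M>2$. If $M\le2$ and $c>0$, every bounded solution still approaches the equilibria.

For every positive $\omega_o<\omega_o^\sharp$, condition (6) holds. Nevertheless, some plant $h(x_1)-cx_2+u$ with $|h'|\le2$ and $c>0$ oscillates under some saturation level.

**Three realizations of one PID controller.** Let $(k_p,k_i,k_d)=(11,6,6)$. Since

$$s^3+6s^2+11s+6=(s+1)(s+2)(s+3),$$

formula (4) gives three ADRC laws. With an ideal actuator they coincide, and they regulate $\mathcal F_L$ exactly when $L<10$. Theorems 1 and 3 separate them:

| Controller | $(k_{ap},k_{ad})$ | Oscillation-free if and only if |
|---|---|---|
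| ADRC, $\omega_o=1$ | $(6,5)$ | $L\le5/6$ |
| ADRC, $\omega_o=2$ | $(3,4)$ | $L\le8/3$ |
| ADRC, $\omega_o=3$ | $(2,3)$ | $L\le9/2$ |
| PID (3), $k_t=6$ | not applicable | $L\le10$ |

## 5 Conclusion

Under actuator limits, the ESO bandwidth is the anti-windup gain of the equivalent PID controller. For strictly damped plants in $\mathcal F_L$ and monotone actuators of slope at most one, (5) is the exact bandwidth that excludes bounded oscillations. Under Assumption 1, the same bandwidth gives global regulation, and a freely chosen anti-windup gain recovers the full Routh–Hurwitz region. Rate limits, unmeasured velocity and the questions in Remark 4 remain to be studied.

## Appendix A

### Preliminaries

Put $x=x_1-y^*$, $v=x_2$, $p=u_c$ and $q(p)=p-\sigma(p)$. The function $q$ is nondecreasing. Shift the first argument of $f$ and $u_0$ by $y^*$. The closed loop (1), (3) becomes

$$\dot x=v,\qquad \dot v=f(x,v,\sigma(p))+w,\qquad \dot p=-k_d\dot v-k_pv-k_ix-k_tq(p)+d,\tag{A1}$$

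where $d=k_i(r-y^*)+k_p\dot r+k_d\ddot r+\dddot r$ is absolutely integrable.

We use the coordinate $n=p+k_px$. Whenever $(x,n)$ are the independent variables, $p$ stands for $n-k_px$. Then

$$\dot n=N(x,v,n)+d-k_dw,\qquad N=-k_df(x,v,\sigma(p))-k_ix-k_tq(p).\tag{A2}$$

The function $N$ is locally Lipschitz. Let $\mu=\min\{k_d,k_t\}$ and

$$\Gamma=k_df_u\sigma'+k_t(1-\sigma')\ge\mu.$$

Under (7), almost everywhere,

$$N_n=-\Gamma\le-\mu,\qquad N_v=-k_df_v\ge0,\qquad N_x=k_p\Gamma-k_i-k_df_x\ge0.\tag{A3}$$

Thus $N$ is nondecreasing in both $x$ and $v$. Define

$$N_0(x,n)=N(x,0,n),\qquad g=f(x,0,\sigma(p))-f(x,v,\sigma(p)),\qquad D=vg.$$

Then $D\ge0$ and $N=N_0+k_dg$. Moreover, $D=0$ implies $g=0$.

By (A3), the equation $N_0(x,n)=0$ has a unique solution $n_*(x)$, which is locally Lipschitz. Set

$$p_*(x)=n_*(x)-k_px,\qquad F(x)=f(x,0,\sigma(p_*(x))),\qquad U(x)=-\int_0^xF(s)\,ds.$$

For a vector field $\alpha=(\alpha_1,\alpha_2)$ on the $(x,n)$-plane, write $\operatorname{curl}\alpha=\partial_x\alpha_2-\partial_n\alpha_1$.

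**Lemma 1.** *Let $\alpha,\beta$ be locally Lipschitz planar vector fields with $\operatorname{curl}\alpha\le0\le\operatorname{curl}\beta$ almost everywhere. Then every closed Lipschitz curve $z$ satisfies*

$$J(z):=\int\min\{\alpha(z)\cdot\dot z,\ \beta(z)\cdot\dot z\}\,dt\le0.$$

*Proof.* The functional $J$ is additive over arcs and invariant under orientation-preserving reparametrization. By Green's formula, a simple counterclockwise polygon has $J\le\oint\alpha\le0$, and a simple clockwise polygon has $J\le\oint\beta\le0$. A segment traversed once in each direction has $J\le\oint\alpha=0$.

Subdivide an arbitrary closed polygon at all its vertices and isolated intersection points. It becomes a closed walk in a finite plane graph. Repeated removal of a shortest closed subwalk decomposes it into curves of the three types above. Hence $J\le0$ for closed polygons.

Finally, let $z_j$ be the piecewise linear interpolants of $z$ on dyadic partitions. Then $z_j\to z$ uniformly and $\dot z_j\to\dot z$ in $L^1$. Therefore $J(z_j)\to J(z)$. ∎

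For $K>0$ define

$$\Phi(x,n)=\int_0^K\mathbf 1_{\{N(x,s,n)<0\}}\,ds-\int_{-K}^0\mathbf 1_{\{N(x,s,n)>0\}}\,ds.$$

Under (7), $|\Phi|\le K$, the function $\Phi$ is nonincreasing in $x$, and $\Phi=0$ where $N_0=0$. Monotonicity of $N$ in its second argument also gives, for $|s|\le K$,

$$N(x,s,n)>0\ \Rightarrow\ \Phi\le s,\qquad\quad N(x,s,n)<0\ \Rightarrow\ \Phi\ge s.\tag{A4}$$

In particular, $\Phi N_0\le0$, and $R:=(v-\Phi)N/k_d\ge0$ for $|v|\le K$.

**Lemma 2.** *Assume (7). Let $\chi(x,n)\ge0$ be a compactly supported $C^1$ function with $\partial_x(\chi N_0)\le\sigma'(p)$ almost everywhere; $\chi=0$ is allowed. For each solution of (A1) there is a constant $C$, independent of $T$ and $K$, such that*

$$\tfrac12v(T)^2+U(x(T))+\int_0^T\min\{D+\chi N_0N,\ R\}\,dt\le C(1+K)\tag{A5}$$

*whenever the solution exists and satisfies $|v|\le K$ on $[0,T]$.*

*Proof.* Define

$$\alpha=\big(f(x,0,\sigma(p)),\ \chi N_0\big),\qquad \beta=-\frac1{k_d}\big(k_ix+k_tq(p),\ \Phi\big).$$

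We have $\operatorname{curl}\alpha=\partial_x(\chi N_0)-f_u\sigma'\le0$.

To treat $\beta$, let $\theta(y)=\min\{1,\max\{0,y\}\}$, and replace the two indicators in $\Phi$ by $\theta(-jN)$ and $\theta(jN)$. The resulting functions $\Phi_j$ are locally Lipschitz, nonincreasing in $x$ and bounded by $K$. They converge pointwise to $\Phi$. The corresponding fields satisfy

$$k_d\operatorname{curl}\beta_j=k_tq'(p)-\partial_x\Phi_j\ge0.$$

By Lemma 1 and dominated convergence, $J\le0$ for the pair $\alpha,\beta$ on every closed Lipschitz curve.

Along $z=(x,n)$, equations (A1) and (A2) give the two energy balances

$$\begin{aligned}\alpha\cdot\dot z&=v\dot v+D+\chi N_0N+\big[\chi N_0(d-k_dw)-vw\big],\\ \beta\cdot\dot z&=v\dot v+R+k_d^{-1}\big[(v-\Phi)(d-k_dw)-vd\big].\end{aligned}$$

Each bracket is bounded by a constant times $(1+K)(|d|+|w|)$. Hence

$$J(z|_{[0,T]})\ge\tfrac12v(T)^2+\int_0^T\min\{D+\chi N_0N,R\}\,dt-C_1(1+K).$$

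Now close the curve with three arcs.

- Move vertically from $z(T)$ to the graph of $n_*$. On this arc $\dot n$ has the sign of $N_0$, so $\chi N_0\dot n\ge0$ and $-\Phi\dot n\ge0$. Its contribution to $J$ is nonnegative.
- Follow the graph to $(0,n_*(0))$. There $N_0=\Phi=0$, so $\alpha=\beta=(F(x),0)$. The contribution is $U(x(T))$.
- Follow the straight segment to $z(0)$. The contribution is at least $-C_2(1+K)$.

The sum of the four contributions is nonpositive, which proves (A5). ∎

The limit set $\Omega$ of a bounded solution is nonempty and compact. Since $d$ and $w$ are integrable, Gronwall's inequality shows that time translates of the solution have subsequences converging locally uniformly to unforced solutions. Thus each point of $\Omega$ lies on an unforced solution that stays in $\Omega$ for all $t\in\mathbb R$.

**Lemma 3.** *Assume (7). Then $DN=0$ on $\Omega$. If $\sigma(s)=s$ on an open interval $\mathcal I$, then also $N=0$ at every point of $\Omega$ with $p\in\mathcal I$.*

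*Proof.* Take $K=1+\sup_t|v(t)|$. Let $B\ge1$ bound $|N|$, $N_v$ and $|f_v|$ when $|v|\le K$ and $(x,n)$ lies in the closure of the projected solution.

At a point of the solution with $N>0$, we have $N(x,s,n)>0$ for $v-N/B<s\le v$. By (A4), $\Phi\le v-N/B$. The case $N<0$ is symmetric. Hence

$$R\ge\frac{N^2}{k_dB}.$$

Also $g^2\le BD$. If $\chi\le1/(k_d^2B)$, it follows that

$$D+\chi N_0N=D+\chi(N^2-k_dgN)\ge\tfrac12(D+\chi N^2).$$

By (A5), the continuous function $\min\{D+\chi N^2,N^2\}$ is integrable along the solution. The solution is bounded and uniformly continuous, so Barbalat's lemma shows that this function vanishes on $\Omega$.

The choice $\chi=0$ gives the first assertion. For the second, take a nonnegative $C^1$ bump that is positive at the given point and supported in $\{p\in\mathcal I\}$. Since $\sigma'=1$ there, a small positive multiple of the bump satisfies both requirements on $\chi$. ∎

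### Proof of Theorem 3(1)

For a strictly damped plant, $D>0$ when $v\ne0$. By Lemma 3, $vN=0$ on $\Omega$. Consider a complete solution in $\Omega$.

Suppose that $N\ne0$ at some time. Go backward from this time as long as $N\ne0$. Then $v=0$, the position $x$ is constant, and $\dot n=N_0(x,n)$. By (A3), $|n-n_*(x)|$ grows at least exponentially in backward time, and $|N|\ge\mu|n-n_*(x)|$. So $N$ never reaches zero and $n$ is unbounded, a contradiction. Thus $N\equiv0$ and $n$ is constant.

Suppose next that $v(t_0)>0$. Going backward while $v>0$, we have $x(t)\le x(t_0)$. The function $N$ vanishes at both times, is nondecreasing in $x$, and is strictly increasing in $v$. Therefore $v(t)\ge v(t_0)$. This inequality persists for all $t\le t_0$, so $x$ is unbounded, again a contradiction. The case $v(t_0)<0$ is symmetric.

Hence $\Omega$ consists of equilibria. ∎

### Proof of Theorem 4

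**Part (1).** Condition (8) implies (7). Let $\mathcal I$ be the open $\delta$-neighborhood of the range of $u_0$. It is an interval, and $\sigma$ is the identity on it.

*Step 1: boundedness.* Let $x>0$.

If $p_*(x)\ge u_0(x)-\delta$, then $q(p_*(x))\ge0$. The equation $N_0=0$ gives $F(x)\le-k_ix/k_d$. Otherwise $\sigma(p_*(x))\le u_0(x)-\delta$, and $f_u\ge1$ gives $F(x)\le-\delta$. The symmetric bounds hold for $x<0$. Thus $U\ge0$, and $U(x)\to\infty$ as $|x|\to\infty$.

Apply (A5) with $\chi=0$ and $K=1+\max_{[0,T]}|v|$, at every time in $[0,T]$. We obtain $\tfrac12(K-1)^2\le C(1+K)$. So $v$ is bounded independently of $T$, and then so is $x$. By (A3),

$$\frac d{dt}|n|\le|N(x,v,0)|-\mu|n|+|d-k_dw|$$

almost everywhere. Hence the solution exists for all $t\ge0$ and is bounded.

*Step 2: there is no complete swing in $\Omega$.* By Lemma 3, on $\Omega$ we have

$$N\in\{0,N_0\},\qquad N=0\ \text{ if }p\in\mathcal I.\tag{A6}$$

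Suppose that a solution in $\Omega$ has $v(t_0)=v(t_1)=0$ and $v>0$ on $(t_0,t_1)$. Then $\dot v(t_0)\ge0\ge\dot v(t_1)$. When $v=0$, the acceleration has the sign of $p-u_0(x)$. So $p=u_0(x)$ somewhere in $[t_0,t_1]$, and $p\in\mathcal I$ on an open subinterval of $(t_0,t_1)$.

On this subinterval $N=0$, so $n$ is constant. Since $v>0$, we have $N_0\le N=0$. Moreover, $N_0$ is strictly increasing in time, because there

$$\partial_xN_0\ge k_d(k_p-L)-k_i>0.$$

Consequently, $N_0<0=N$ at some time $\tau\in(t_0,t_1)$.

Go backward from $\tau$ within $[t_0,\tau]$, as long as $N_0<0$. Continuity and (A6) force $N=0$. Hence $n$ stays constant, and monotonicity in $x$ gives $N_0(t)\le N_0(\tau)<0$. We therefore reach $t_0$ with $N_0<0=N$. This is impossible, since $v(t_0)=0$. A swing with $v<0$ is excluded in the same way.

*Step 3: convergence.* By Step 2, along a solution in $\Omega$ the position is eventually monotone, so it converges. On the limit set of that solution, $v=0$ and $f(x,0,\sigma(p))=0$. Thus $p=u_0(x)$ is constant and $q(p)=0$, and (A1) gives $x=0$. So $\Omega$ contains the point $(x,v,p)=(0,0,u_0(0))$.

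Near this point the unforced vector field is $C^1$. Its linearization has characteristic polynomial

$$s^3+(f_uk_d-f_v)s^2+(f_uk_p-f_x)s+f_uk_i.$$

The coefficients are positive, and

$$(f_uk_d-f_v)(f_uk_p-f_x)\ge f_uk_d(k_p-L)>f_uk_i.$$

The polynomial is therefore Hurwitz. A quadratic Lyapunov function $V$ satisfies, near the point,

$$\frac d{dt}\sqrt V\le-c_1\sqrt V+c_2(|d|+|w|),\qquad c_1,c_2>0.$$

The original solution comes arbitrarily close to this point at arbitrarily late times, and the tails of $\int(|d|+|w|)$ tend to zero. Hence it converges to the point.

**Part (2).** Put $a=k_p-k_i/k_d\le L$. Choose $h\in C^1$ with $h(x)=ax$ near zero, $h'\le L$ and $|h|\le M/2$. The plant $f=h(x)+u$ satisfies Assumption 1. Near the origin the unforced closed loop is linear, with characteristic polynomial $(s+k_d)(s^2+k_i/k_d)$. It has small nonconstant periodic solutions. ∎

### Construction of periodic solutions

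Let $x_0$ be a nonconstant periodic solution of $\ddot x=h(x)$, with least period $T$. Put

$$Y=k_d\ddot x_0+k_p\dot x_0+k_ix_0,\qquad p_0(t)=-\int_{-\infty}^te^{-k_t(t-s)}Y(s)\,ds.\tag{A7}$$

Thus $p_0$ is the periodic command produced by this motion when the applied input is zero.

For $\ell\in\mathbb R$, $\eta,m>0$ and a compactly supported $C^1$ function $\phi\ge0$, consider

$$\begin{aligned}\sigma(p)&=\operatorname{sat}_\eta(p-\ell)+\operatorname{sat}_\eta(\ell),\\ f(x,v,u)&=h(x)-\eta mv+u+\eta\phi(x)\tanh(u/\eta).\end{aligned}\tag{A8}$$

Then $\sigma\in\Sigma$. If $h\in C^1$ and $\sup h'<L$, then for small $\eta$ the plant is strictly damped and belongs to $\mathcal F_L$.

Let $b(t)=\operatorname{sgn}(p_0(t)-\ell)+\operatorname{sgn}\ell$. Integrating over one period, define

$$W=\int_{\{p_0\ne\ell\}}\big(b+\phi(x_0)\tanh b\big)\dot x_0\,dt-\int_{\{p_0=\ell\}}\big(2+\phi(x_0)\big)|\dot x_0|\,dt.$$

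**Lemma 4.** *If $W>0$, there are constants $0<m_1<m_2$ with the following property. For every sufficiently small $\eta$, the unforced system (A1), (A8) has a nonconstant periodic solution for some $m\in[m_1,m_2]$.*

*Proof.* Shift time so that $\dot x_0(0)=0$. Then $h(x_0(0))\ne0$. Choose $m_1,m_2$ with

$$m_1\int_0^T\dot x_0^2\,dt<W,\qquad m_2\int_0^T\dot x_0^2\,dt>\int_0^T(2+\phi(x_0))|\dot x_0|\,dt.$$

Start the system at $(x,v,p)=(x_0(0),0,p_0(0)+\zeta)$, where $|\zeta|\le\sqrt\eta$. Since $|u|\le2\eta$, uniformly in $\zeta$ and $m\in[m_1,m_2]$ we have on $[0,T+1]$

$$(x,v,\dot v)=(x_0,\dot x_0,\ddot x_0)+O(\eta),\qquad p=p_0+\zeta e^{-k_tt}+O(\eta).$$

The velocity has a unique zero $T'=T+O(\eta)$ near $T$. It is transversal, so it depends continuously on $(m,\zeta)$. We have

$$p(T')-p(0)=-(1-e^{-k_tT})\zeta+O(\eta),$$

which has opposite signs at $\zeta=\pm\sqrt\eta$.

The energy $E=v^2/2-\int_0^xh$ satisfies

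$$\frac{E(T')-E(0)}\eta=\int_0^{T'}\Big(\frac u\eta+\phi(x)\tanh\frac u\eta\Big)v\,dt-m\int_0^{T'}v^2\,dt.$$

At each time with $p_0(t)\ne\ell$, we have $u(t)/\eta=b(t)$ for small $\eta$, uniformly in $(m,\zeta)$. By dominated convergence, the lower limit of the first integral is at least $W$, uniformly in $(m,\zeta)$. Hence, for small $\eta$, the energy change is positive at $m=m_1$ and negative at $m=m_2$.

The Poincaré–Miranda theorem gives $(m,\zeta)$ with $p(T')=p(0)$ and $E(T')=E(0)$. Since $v(T')=v(0)=0$ and $h\ne0$ near $x_0(0)$, also $x(T')=x(0)$. ∎

We will use the following consequence. Suppose that $x_0$ passes some position with $p_0>\ell$ when moving right, and with $p_0<\ell$ when moving left. For $\phi$ supported close to that position,

$$W\ge\tanh(2)\int\phi\,dx-2\int_0^T|\dot x_0|\,dt.\tag{A9}$$

So $W>0$ for a suitable $\phi$.

**Lemma 5.** *Suppose that $k_tk_p<k_i+k_d\min\{L,k_t^2\}$. Then the controller (3) admits the periodic solutions described in parts (1) and (2) of Theorem 1. The affine plant in part (1) is available whenever $Q>0$ on $[0,k_t]$.*

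*Proof.* Choose $\lambda>0$ with

$$\lambda^2<\min\{L,k_t^2\},\qquad \kappa:=k_i+k_d\lambda^2-k_tk_p>0.$$

*Step 1: the force.* Take a smooth convex function $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi'=1$ on $[1,\infty)$ and $\psi''\le2$. For $0<\nu\le\lambda^2/4$, let

$$S(x)=\lambda^2-\nu\psi(\ln x),\qquad x>0,$$

and let $X>1$ be the zero of $S$. On $(0,X+1]$ define

$$h(x)=\tfrac12(x^2S(x))'=x\big(S(x)-\tfrac\nu2\psi'(\ln x)\big).$$

Extend $h$ affinely beyond $X+1$, and then as an odd $C^1$ function.

On $(0,X+1]$ we have $S\ge-\nu$ and $h'=S-\tfrac32\nu\psi'-\tfrac12\nu\psi''$. Hence $|h'|\le\lambda^2$ everywhere. Also, $h(x)=\lambda^2x$ on $[-1,1]$. The function $h$ has exactly one positive zero $x_w\in(1,X)$, and it tends to $-\infty$ as $x\to\infty$.

*Step 2: ordinary saturation.* Let $x_0(0)=0$ and $\dot x_0(0)=\varepsilon$, with $\varepsilon>0$ small. Then

$$\dot x_0^2=x_0^2S(|x_0|)+\varepsilon^2.$$

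This solution is periodic and satisfies $x_0(t+T/2)=-x_0(t)$. The functions $Y$ and $p_0$ have the same symmetry.

Until $|x_0|$ first reaches one, $x_0(t)=\varepsilon\sinh(\lambda t)/\lambda$. Since $|h(x)|\le\lambda^2|x|$, Gronwall's inequality gives $|Y(t)|\le C\varepsilon e^{\lambda|t|}$ for all $t$, with $C$ independent of $\varepsilon$. Because $k_t>\lambda$, dominated convergence in (A7) yields

$$\lim_{\varepsilon\to0}\frac{p_0(0)}\varepsilon=\frac{\kappa}{k_t^2-\lambda^2}>0.$$

For small $\varepsilon$, therefore, $p_0(0)>0>p_0(T/2)$. Apply (A9) and Lemma 4 at the position zero, with $\ell=0$. The actuator is $\operatorname{sat}_\eta$, and $f(0,0,0)=0$.

*Step 3: an affine plant.* Suppose that $Q>0$ on $[0,k_t]$. Choose $\nu$ so that also $k_d\nu<\min_{[0,\lambda]}Q$. For $1\le x_0\le X$,

$$Y\ge x_0\Big(Q\big(\sqrt{S(x_0)}\big)-\frac{k_d\nu}2\Big)-k_p\varepsilon>0$$

when $\varepsilon$ is small. The amplitude of $x_0$ tends to $X$ as $\varepsilon\to0$, so by continuity $Y>0$ whenever $x_0\ge1$.

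For $0\le x_0\le1$,

$$Y=(k_d\lambda^2+k_i)x_0\pm k_p\sqrt{\lambda^2x_0^2+\varepsilon^2}.$$

This is positive on the outward passage. On the inward passage $Y/x_0$ is strictly increasing in $x_0$, so $Y$ changes sign exactly once. By symmetry, there is $\tau\in(0,T/2)$ such that $Y>0$ on $(-\tau,T/2-\tau)$.

Thus $e^{k_tt}p_0(t)$ is strictly decreasing on $[-\tau,T/2-\tau]$. Since $p_0(0)>0$, we get $p_0(-\tau)>0$, and hence $p_0(T/2-\tau)<0$. So $p_0$ has exactly one zero $t_s$ in this interval, with $0<t_s<T/2$, and $p_0<0$ on $(t_s,t_s+T/2)$. For $\ell=0$ and $\phi=0$,

$$W=\int_0^T\operatorname{sgn}(p_0)\,\dot x_0\,dt=4x_0(t_s)>0.$$

Lemma 4 gives the plant $h(x)-cv+u$, where $c=\eta m\le\eta m_2$ is arbitrarily small.

*Step 4: a unique equilibrium.* Now let $x_0(0)=\varepsilon$ and $\dot x_0(0)=0$. This solution is periodic and stays in $[\varepsilon,X)$. Until it reaches one, it equals $\varepsilon\cosh\lambda t$. Write

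$$G(s)=\frac{k_ds^2+k_ps+k_i}{s+k_t}.$$

The same dominated convergence argument gives

$$\lim_{\varepsilon\to0}\frac{p_0(1)-p_0(-1)}\varepsilon=\big(G(-\lambda)-G(\lambda)\big)\sinh\lambda=\frac{2\lambda\kappa\sinh\lambda}{k_t^2-\lambda^2}>0.$$

Fix a small $\varepsilon$. At times $1$ and $-1$, the solution passes the same position to the right and to the left, respectively.

Modify $h$ on $(-\infty,\varepsilon)$ so that it is positive there and constant for $x\le0$, keeping $h\in C^1$ and $|h'|\le\lambda^2$. This does not change $x_0$. Translate the position so that the only remaining zero $x_w$ becomes the origin. This adds a constant to $p_0$. Choose $\ell\ne0$ strictly between the resulting values $p_0(-1)$ and $p_0(1)$. Then (A9) and Lemma 4 give a periodic solution for every small $\eta$.

With $u=0$, the plant has a coercive single-well potential and positive linear damping. Its origin is therefore globally asymptotically stable.

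At a closed-loop equilibrium, $|h(x)|\le\eta(2+\max\phi)$ and $k_ix+k_t(p-\sigma(p))=0$. Hence $x$ and $p$ tend to zero as $\eta\to0$, uniformly over the equilibria. For small $\eta$ this gives $|p|<|\ell|-\eta$, so $\sigma(p)=0$. It follows that $h(x)=0$, and thus $x=p=0$. ∎

### Proof of Theorem 3(2)

Suppose first that $k_dk_p<k_i+k_dL$. For small $c>0$, the number $a=k_p-k_i/(k_d+c)$ is at most $L$. In the linear range of any ordinary saturation, the plant $f=ax-cv+u$ gives the characteristic polynomial

$$(s+k_d+c)\Big(s^2+\frac{k_i}{k_d+c}\Big).$$

So there are small nonconstant periodic solutions.

Otherwise, the failure of (7) means $k_tk_p<k_i+k_dL$. Either of the conditions $k_t^2\ge L$ and $Q(k_t)>0$ then gives $k_tk_p<k_i+k_dk_t^2$. Lemma 5 applies. ∎

### Proofs of Theorems 1 and 2

Under (4), we have $k_t=\omega_o<k_d$ and

$$k_tk_p-k_i-k_dL=k_{ad}\omega_o^2-L(\omega_o+k_{ad}).$$

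Thus (7) is equivalent to $\omega_o\ge\omega_o^\sharp$. Since $k_d>k_t$, it also implies (8). Theorem 3(1) gives sufficiency in Theorem 1, and Theorem 4(1) gives Theorem 2.

For necessity, (4) yields

$$Q(s)=s^3+(\omega_o-s)(s^2-k_{ad}s+k_{ap}).$$

In particular, $Q(k_t)=\omega_o^3>0$. So the hypothesis of Lemma 5 holds whenever $\omega_o<\omega_o^\sharp$. If $k_{ad}^2\le4k_{ap}$, the same identity shows that $Q>0$ on $[0,\omega_o]$. Lemma 5 therefore gives both parts of Theorem 1. ∎
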